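\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cC}{\mathcal{C}}
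\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}

\begin{document}

\title[Kolmogorov operators for SCBF equations]{Kolmogorov operators for 2D stochastic convective Brinkman--Forchheimer equations with trace class noise: Essential $m$-dissipativity at every viscosity, and some 3D cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic convective Brinkman--Forchheimer equations
\[
\mathrm{d}u+\left[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla\mathfrak{p}\right]\mathrm{d}t=\sqrt{\Q}\dd\W,\qquad\nabla\cdot u=0,
\]
with no-slip conditions in a bounded open subset of $\R^d$. For $d=2$ and $r\in\{1,2,3\}$, Gautam and Mohan showed that the Kolmogorov operator is essentially $m$-dissipative in $\LL^2$ of the invariant measure, provided that $\mu$ and $\alpha$ satisfy a largeness condition and $\Tr(\A\Q)<\infty$, where $\A$ is the Stokes operator. We remove both assumptions. For $d=2$, we prove essential $m$-dissipativity in $\LL^p(\eta)$ for all $1\le p<\infty$, $\mu>0$, $\alpha,\beta\ge0$ and $r\ge1$, every trace class covariance $\Q$ and every invariant measure $\eta$. This includes the 2D Navier--Stokes equations. For $d=3$, we obtain the same conclusion if $\beta>0$ and $3<r<5$, or if $r=3$ and $4\beta\mu>1$. The proof rests on a uniqueness theorem for signed measures solving the adjoint resolvent equation. The carr\'e du champ identity follows, as does the solvability of a Hamilton--Jacobi--Bellman equation with Lipschitz Hamiltonian and sufficiently large discount.
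\end{abstract}

\keywords{Convective Brinkman--Forchheimer equations, Kolmogorov operator, invariant measure, essential $m$-dissipativity}
\subjclass[2020]{Primary 35R15, 47D07; Secondary 60H15, 37L40, 76D03}
\maketitle

\section{Introduction}

The subject of this paper is whether the Kolmogorov operator of the stochastic convective Brinkman--Forchheimer (SCBF) equations, defined on exponential functions, determines the generator of the transition semigroup.

\subsection{The model}
Let $\cO\subset\R^d$. The velocity $u$ and the pressure $\mathfrak p$ of a randomly forced incompressible fluid in a porous medium are modelled by
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\mathrm{d}u+\left[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla\mathfrak p\right]\mathrm{d}t=\sqrt{\Q}\dd\W\ \text{ in }\cO,\\
&\nabla\cdot u=0\ \text{ in }\cO,\qquad u=0\ \text{ on }\partial\cO,\qquad u(0)=x.
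\end{aligned}
\right.
\end{equation}
Here $\mu$ is the effective viscosity, $\alpha$ and $\beta$ are the Darcy and Forchheimer coefficients, $r$ is the absorption exponent, and $\W$ is a cylindrical Wiener process in the space $\HH$ of square integrable solenoidal fields. The following assumptions are in force throughout.

\begin{hypothesis}\label{hyp}
The set $\cO$ is open and bounded, $\mu>0$, $\alpha\ge0$, and $\Q$ is a symmetric non-negative trace class operator on $\HH$. Moreover, one of the following holds:
\begin{itemize}
\item[(H1)] $d=2$, $\beta\ge0$ and $1\le r<\infty$;
\item[(H2)] $d=3$, $\beta>0$ and $3<r<5$;
\item[(H3)] $d=3$, $r=3$ and $4\beta\mu>1$.
\end{itemize}
If $\beta=0$, the exponent $r$ plays no role and we set $r=1$.
\end{hypothesis}

\subsubsection{Kolmogorov equations}
Let $\eta$ be an invariant measure of \eqref{model}. The transition semigroup has a generator $\cN_p$ in $\LL^p(\HH;\eta)$, while It\^o's formula produces a differential operator $\cN_0$ on exponential functions (see \eqref{N0}). One calls $\cN_0$ \emph{essentially $m$-dissipative} if its closure is $m$-dissipative. In our setting this means that the closure equals $\cN_p$.

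For the 2D Navier--Stokes equations in a bounded domain, Barbu, Da Prato and Debussche \cite{BDD1} proved this property for $p=2$, large viscosity and noise smoother than trace class. Periodic problems were treated in \cite{BDD2} and, in $\LL^p$ and with a Coriolis force, by Stannat \cite{St}. For approaches through spaces of continuous functions and martingale problems, see \cite{RS,DD2}.

The result closest to ours is due to Gautam and Mohan \cite[Theorem 6.2]{GM1}. They proved that $\overline{\cN_0}=\cN_2$ for \eqref{model} in a smooth planar domain, with $\alpha,\beta>0$ and $r\in\{1,2,3\}$, assuming
\begin{equation}\label{old}
\Tr(\A\Q)<\infty\quad\text{and}\quad\mu(\mu+\alpha)^2>\gamma_1\max\{4\Tr\Q,\Tr(\A^{2\delta}\Q)\}
\end{equation}
for certain constants $\gamma_1>0$ and $\delta\in(0,\frac12)$. In \cite{GM2}, the same authors studied the torus, again for $p=2$ and $\Tr(\A\Q)<\infty$, and allowed an additional jump noise. There the absorption has to dominate the convection: $r>3$ for $d=2$, and either $3<r\le5$, or $r=3$ with $\beta\mu$ above the threshold $\frac12$, for $d=3$. That proof uses the sign of $\int|u|^{r-1}u\cdot\A u$, which is not available under no-slip conditions.

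\subsubsection{Applications}
Essential $m$-dissipativity allows one to carry identities from exponential functions to the whole domain of $\cN_2$. The main example is the carr\'e du champ identity. It gives a meaning to $\sqrt\Q\D\varphi$ for $\varphi\in\D(\cN_2)$, and the control theory in \cite{GM1,GM2} is built on it.

\subsection{Difficulties, strategies and novelties}
Our main result, Theorem \ref{main}, is the following.
\begin{quote}
\emph{Under Hypothesis \ref{hyp}, the closure of $\cN_0$ in $\LL^p(\HH;\eta)$ equals $\cN_p$, for every invariant measure $\eta$ and every $p\in[1,\infty)$.}
\end{quote}
Thus both conditions in \eqref{old} can be dropped, and in two dimensions all $r\ge1$ and all finite $p$ are allowed. The choice $\alpha=\beta=0$ removes the large viscosity assumption from the theorem of \cite{BDD1}. The noise may be degenerate, the invariant measure need not be unique, and no regularity of $\partial\cO$ is required. We know of no earlier result of this kind for \eqref{model} in bounded three-dimensional domains. The proof also works on the torus when $\alpha>0$ (Remark \ref{torus}). We do not treat jump noise, nor $r\ge5$ in three dimensions, so our theorem does not contain those parts of \cite{GM2}.

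The largeness condition in \eqref{old} is used twice in \cite{GM1}. First, it makes the derivative of the flow integrable, which gives a gradient bound for the resolvent. We estimate instead the resolvent of a finite-dimensional approximation of $\cN_0-U$, where $U$ is a large polynomial potential. The use of a Feynman--Kac potential for this purpose is due to Da Prato and Debussche \cite{DD1,DD2}. For trace class noise the nonlinearity need not belong to $\HH$, so we bound the gradient in a Sobolev norm of positive order (Lemma \ref{resolvent}). We then remove the potential by duality. If a signed measure $\nu$ with enough moments annihilates the range of $\lambda-\cN_0$, we show that
\[
\int_\HH(\lambda+U)\dd|\nu|\le\int_\HH U\dd|\nu|,
\]
and hence $\nu=0$. Duality with finite-dimensional approximations was used for probability solutions of Fokker--Planck equations in \cite{BDRS}.

Second, the largeness condition provides moments of Sobolev norms under $\eta$. With no-slip conditions, the direct enstrophy estimate gives only logarithmic moments (cf.\ \cite{KV}). We obtain the moments we need by testing the invariance of $\eta$ with the squared distance to a sublevel set of the energy. This reduces the problem to a bound on the $\LL^4$-norm, which is immediate if $r>3$. For $d=2$ and $r\le3$, we use Sobolev norms of small order $s$, in which the convective term carries a factor $s$. Extracting such a factor from analyticity is an idea from the commutator theory of Rochberg and Weiss \cite{RW}. For $d=r=3$, we combine a smoothing estimate, analogous to that of Brezis for gradient flows \cite{Br}, with an iteration of Campanato type (cf.\ \cite{Gi}).

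\subsection{Organization of the paper}
Section \ref{s2} introduces the spaces and operators. Section \ref{s3} recalls the well-posedness theory, and Section \ref{s4} the basic properties of invariant measures. Section \ref{s5} contains the moment bounds and the approximated problem. The main theorem is proved in Section \ref{s6}, and Section \ref{s7} applies it to a Hamilton--Jacobi--Bellman equation.

\section{Mathematical Formulation}\label{s2}

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the data in Hypothesis \ref{hyp}, but never on the approximation index $n$.

\subsection{Function spaces}
We write $\LL^q=\mathrm L^q(\cO;\R^d)$. The spaces $\HH$ and $\VV$ are the closures, in $\LL^2$ and in $\mathrm H^1_0(\cO;\R^d)$, of the smooth compactly supported solenoidal fields. The inner product of $\HH$ is $(\cdot,\cdot)$, and the pairing of $\VV'$ with $\VV$ is $\langle\cdot,\cdot\rangle$.

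\subsection{Linear operator}
The Stokes operator $\A$ is the positive self-adjoint operator in $\HH$ associated with the form $\int_\cO\nabla u:\nabla v$ on $\VV$. It has an orthonormal basis of eigenvectors $e_1,e_2,\dots$ with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. Let $\Pi_n$ be the orthogonal projection onto $\HH_n=\operatorname{span}\{e_1,\dots,e_n\}$. For $s\in\R$, let $\VV_s$ be the completion of $\bigcup_n\HH_n$ in the norm
\[
\|x\|_s:=\|\A^{s/2}x\|_\HH .
\]
Then $\VV_0=\HH$, $\VV_1=\VV$ and $\VV_{-1}=\VV'$. The function $s\mapsto\log\|x\|_s$ is convex, and we refer to this fact as interpolation. Extension by zero maps $\HH$ into $\mathrm L^2(\R^d)$ and $\VV$ into $\mathrm H^1(\R^d)$, and hence $\VV_s$ into $\mathrm H^s(\R^d)$ for $0\le s\le1$. Therefore
\begin{equation}\label{sob}
\|x\|_{\LL^q}\le C\|x\|_s\qquad\text{if }2\le q<\infty\text{ and }\tfrac d2-\tfrac dq\le s\le1 .
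\end{equation}
By Hypothesis \ref{hyp}, we have $\frac d2-\frac d{r+1}<1$. We fix
\[
\gamma:=\max\Big\{\frac78,\frac d2-\frac d{r+1}\Big\}<1,\qquad\ell:=\max\{2,r\},\qquad\kappa(x):=(1+\|x\|_\gamma^2)^{1/2},
\]
so that $\VV\subset\VV_\gamma\subset\LL^4\cap\LL^{r+1}$.

\subsection{Bilinear operator}
For $u,v,w\in\VV$, set $b(u,v,w)=\int_\cO(u\cdot\nabla)v\cdot w$ and $\langle\B(u),w\rangle=b(u,u,w)$. Then
\begin{equation}\label{bb}
b(u,v,w)=-b(u,w,v),\qquad|b(u,v,w)|\le\|u\|_{\LL^4}\|v\|_1\|w\|_{\LL^4}.
\end{equation}
In particular, $\|\B(u)\|_{-1}\le\|u\|_{\LL^4}^2$. We extend $b$ and the dot product to complex fields multilinearly, without conjugation.

\begin{lemma}\label{three}
Let $a=\frac12+\frac d8$. For $u\in\VV$, $v,w\in\HH_n$ and $z\in\mathbb C$ with $|\operatorname{Re}z|\le\frac{1-a}2$,
\[
|b(u,\A^{-z}v,\A^zw)|\le C\|u\|_{d/4}\|v\|_a\|w\|_a .
\]
\end{lemma}

\begin{proof}
The function $z\mapsto b(u,\A^{-z}v,\A^zw)$ is entire and bounded on vertical strips. On the line $\operatorname{Re}z=\frac{1-a}2$, we have $\|\A^{-z}v\|_1=\|v\|_a$ and $\|\A^zw\|_{d/4}=\|w\|_a$, so the bound follows from \eqref{bb} and \eqref{sob}. On the line $\operatorname{Re}z=-\frac{1-a}2$, we first interchange the last two arguments of $b$ and then argue in the same way. The three lines theorem completes the proof.
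\end{proof}

\subsection{Nonlinear operator}
For $x,w\in\VV$, set $\langle\cC(x),w\rangle=\int_\cO|x|^{r-1}x\cdot w$ and
\begin{gather*}
G(x):=\alpha x+\B(x)+\beta\cC(x),\qquad F(x):=\mu\A x+G(x),\\
\Phi(x):=\frac\mu2\|x\|_1^2+\frac\alpha2\|x\|_0^2+\frac\beta{r+1}\|x\|_{\LL^{r+1}}^{r+1}.
\end{gather*}
We put $\Phi=+\infty$ on $\HH\setminus\VV$. Then $\Phi$ is convex and lower semicontinuous on $\HH$, and its derivative on $\VV$ is $F-\B$. For $x\in\VV$,
\begin{gather}
\langle F(x),x\rangle\ge2\Phi(x),\qquad\|x\|_{\LL^4}^2\le C(1+\|x\|_0)(1+\Phi(x))^{1/2},\label{coer}\\
\|F(x)\|_{-1}\le C(1+\|x\|_0)(1+\Phi(x))^{1/2}+C\Phi(x)^{r/(r+1)}.\label{growth}
\end{gather}
The $\LL^4$-bound follows from $\|x\|_{\LL^4}^2\le C\|x\|_0\|x\|_1$ if $d=2$, and from $\beta>0$ and $r\ge3$ if $d=3$.

\begin{lemma}\label{struct}
For $x,y\in\VV$, we have
\begin{gather}
\|G(x)-G(y)\|_{-\gamma}\le C(\kappa(x)+\kappa(y))^{\ell-1}\|x-y\|_\gamma,\label{lip}\\
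\langle F(x)-F(y),x-y\rangle\ge-C(1+\|x\|_1^2+\|y\|_1^2)\|x-y\|_0^2.\label{locmon}
\end{gather}
In case {\rm(H3)}, put $\fa_x(w):=\|w\|_1^2+\int_\cO|x|^2|w|^2$. Then, for $x,y,v,w\in\VV$,
\begin{gather}
\langle F(x)-F(y),x-y\rangle\ge c\,\fa_x(x-y),\qquad\langle F'(x)w,w\rangle\ge c\,\fa_x(w),\label{mon}\\
|\langle F'(x)v,w\rangle|\le C\fa_x(v)^{1/2}\fa_x(w)^{1/2}.\label{sector}
\end{gather}
\end{lemma}

\begin{proof}
Lemma \ref{three} with $z=0$ and a density argument give $|b(u,v,w)|\le C\|u\|_\gamma\|v\|_\gamma\|w\|_\gamma$ on $\VV$. Together with H\"older's inequality for $\cC$ and the embedding $\VV_\gamma\subset\LL^{r+1}$, this proves \eqref{lip}.

Let $w=x-y$, $z=\frac12(x+y)$ and $\varrho=\frac12(|x|^{r-1}+|y|^{r-1})$. Pointwise,
\[
(|x|^{r-1}x-|y|^{r-1}y)\cdot w=\varrho|w|^2+\tfrac12(|x|^{r-1}-|y|^{r-1})(|x|^2-|y|^2)\ge\varrho|w|^2 .
\]
Also $\langle\B(x)-\B(y),w\rangle=b(w,z,w)$. Hence
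\[
\langle F(x)-F(y),w\rangle\ge\mu\|w\|_1^2+\beta\int_\cO\varrho|w|^2-|b(w,z,w)|.
\]
If $d=2$, then $|b(w,z,w)|\le C\|z\|_1\|w\|_0\|w\|_1$, and \eqref{locmon} follows. If $d=3$, we use
\[
|b(w,z,w)|=|b(w,w,z)|\le\|w\|_1\Big(\int_\cO|z|^2|w|^2\Big)^{1/2},\qquad|z|^{r-1}\le\varrho .
\]
In case (H2), Young's inequality and $|z|^2/(4\mu)\le\beta|z|^{r-1}+C$ give \eqref{locmon}. In case (H3), the form $\mu t_1^2+\beta t_2^2-t_1t_2$ is positive definite and $\varrho\ge\frac12|x|^2$. This gives the first inequality in \eqref{mon}, and thus \eqref{locmon}. The second follows by differentiation. Finally, \eqref{sector} follows from the Cauchy--Schwarz inequality, since $\langle\B'(x)v,w\rangle=-b(x,w,v)-b(v,w,x)$.
\end{proof}

\section{Stochastic convective Brinkman--Forchheimer equations}\label{s3}

Let $\W$ be defined on a stochastic basis satisfying the usual conditions. The Gaussian process $Z(t)=\int_0^te^{-\mu(t-\tau)\A}\sqrt\Q\dd\W(\tau)$ has continuous paths in $\HH$, and
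\[
\E\|Z(t)\|_1^2=\sum_k(\Q e_k,e_k)\frac{1-e^{-2\mu\lambda_kt}}{2\mu}\le\frac{\Tr\Q}{2\mu}.
\]
By the equivalence of Gaussian moments,
\begin{equation}\label{Zmom}
\sup_{t\ge0}\E\|Z(t)\|_1^m<\infty\qquad\text{for all }m<\infty .
\end{equation}

\subsection{Abstract formulation of the stochastic system}
The system \eqref{model} and its Galerkin approximation read
\begin{align}
\mathrm dX+F(X)\dd t&=\sqrt\Q\dd\W,&X(0)&=x\in\HH,\label{spde}\\
\mathrm dX_n+\Pi_nF(X_n)\dd t&=\Pi_n\sqrt\Q\dd\W,&X_n(0)&=\Pi_nx.\label{gal}
\end{align}

\begin{definition}
A \emph{strong solution} of \eqref{spde} is an adapted process which satisfies the integrated equation in $\VV'$ and whose paths belong almost surely to $\mathrm C([0,T];\HH)$ and to $\mathcal X_T:=\mathrm L^2(0,T;\VV)\cap\mathrm L^{r+1}(0,T;\LL^{r+1})$, for every $T>0$.
\end{definition}

We use the following case of the It\^o formula of Gy\"ongy and \v Si\v ska \cite[Theorem 2.1]{GS}. Let $Y$ and $f$ be progressively measurable, with paths in $\mathcal X_T$ and in $\mathrm L^2(0,T;\VV')+\mathrm L^{(r+1)/r}(0,T;\LL^{(r+1)/r})$ respectively, each summand of $f$ being progressively measurable. Suppose that $Y(t)=y+\int_0^tf\dd\tau+\sqrt\Q\W(t)$ with $y\in\HH$, where $\Q=0$ is allowed. Then $Y$ is continuous in $\HH$ and
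\begin{equation}\label{ito}
\|Y(t)\|_0^2=\|y\|_0^2+2\int_0^t\langle f,Y\rangle\dd\tau+t\Tr\Q+2\int_0^t(Y,\sqrt\Q\dd\W).
\end{equation}

The next result is essentially known; see \cite{Mo}, and see \cite{HR} for the threshold $4\beta\mu=1$. We recall the proof because we need the convergence statement.

\begin{theorem}\label{wp}
For each $x\in\HH$, equation \eqref{spde} has a pathwise unique strong solution $X(\cdot,x)$, and these solutions form a Feller Markov family. Almost surely, $X_n\to X$ in $\mathrm L^2(0,T;\HH)$ for all $T$, and $X_n(t)\rightharpoonup X(t)$ in $\HH$ for all $t$.
\end{theorem}

\begin{proof}
The function $v_n=X_n-\Pi_nZ$ solves
\begin{equation}\label{veq}
v_n'+\mu\A v_n+\Pi_nG(v_n+\Pi_nZ)=0 .
\end{equation}
Testing with $v_n$ and using \eqref{coer}, \eqref{growth} and Young's inequality, we get
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|v_n\|_0^2&\le-2\Phi(X_n)+\big(\|F(X_n)\|_{-1}+\mu\|X_n\|_1\big)\|Z\|_1\\
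&\le-\Phi(X_n)+C(1+\|Z\|_1)^{r+3}(1+\|v_n\|_0^2).
\end{align*}
Thus, almost surely, $v_n$ is bounded in $\mathrm L^\infty(0,T;\HH)\cap\mathcal X_T\cap\mathrm L^4(0,T;\LL^4)$, and $v_n'$ is bounded in $\mathrm L^{(r+1)/r}(0,T;\VV')$. By the Aubin--Lions and Arzel\`a--Ascoli theorems, a subsequence converges in $\mathrm L^2(0,T;\HH)\cap\mathrm C([0,T];\VV')$ and almost everywhere. Along it, $X_n\otimes X_n$ and $|X_n|^{r-1}X_n$ converge weakly in $\mathrm L^2$ and $\mathrm L^{(r+1)/r}$ to the corresponding expressions in the limit $X$. Hence $X$ solves the equation.

Formula \eqref{ito} for the difference of two solutions, \eqref{locmon} and Gronwall's lemma give pathwise uniqueness and continuous dependence on $x$. So the whole sequence converges, and $X$ is adapted. It is continuous in $\HH$ by the It\^o formula above. The Markov and Feller properties follow from uniqueness and continuous dependence in the usual way.
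\end{proof}

\section{Invariant measures}\label{s4}

Let $\PP_t\varphi(x)=\E\varphi(X(t,x))$ be the transition semigroup.

\subsection{Existence and exponential moments}
By \eqref{ito} and \eqref{coer}, we have $4\E\int_0^t\Phi(X(\tau,0))\dd\tau\le t\Tr\Q$. The sublevel sets of $\Phi$ are compact in $\HH$, so the Krylov--Bogoliubov theorem \cite[Theorem 3.1.1]{DZ} provides an invariant probability measure. From now on, $\eta$ is an arbitrary such measure.

\begin{lemma}[Exponential moments]\label{expmom}
Fix $\sigma>0$ such that $\sigma\|\sqrt\Q x\|_0^2\le\Phi(x)$ on $\VV$. Then
\begin{equation}\label{exp1}
\E\exp\Big(\sigma\|X_n(t)\|_0^2+2\sigma\int_0^t\Phi(X_n)\dd\tau\Big)\le\exp\big(\sigma\|x\|_0^2+\sigma t\Tr\Q\big).
\end{equation}
Moreover, $\eta(\VV)=1$ and
\begin{equation}\label{exp2}
\int_\HH e^{\sigma\|x\|_0^2}\dd\eta<\infty,\qquad2\int_\HH\Phi\dd\eta\le\int_\HH\langle F(x),x\rangle\dd\eta=\frac12\Tr\Q .
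\end{equation}
\end{lemma}

\begin{proof}
The local martingale $N=2\int_0^\cdot(X_n,\sqrt\Q\dd\W)$ satisfies $\frac\sigma2\langle N\rangle_t\le2\int_0^t\Phi(X_n)\dd\tau$. By It\^o's formula and \eqref{coer},
\[
\|X_n(t)\|_0^2+2\int_0^t\Phi(X_n)\dd\tau\le\|x\|_0^2+t\Tr\Q+N_t-\frac\sigma2\langle N\rangle_t .
\]
This gives \eqref{exp1}. Similarly, for $\psi=e^{\sigma\|\cdot\|_0^2}$, the drift of $\psi(X)$ is at most $\sigma\psi(X)(\Tr\Q-2\Phi(X))\le C-\psi(X)$. After localization we obtain $\PP_t\psi\le e^{-t}\psi+C$. Invariance and Jensen's inequality yield
\[
\int_\HH(\psi\wedge j)\dd\eta\le\int_\HH(e^{-t}\psi+C)\wedge j\dd\eta .
\]
Letting $t\to\infty$ and then $j\to\infty$, we find $\int\psi\dd\eta\le C$. The remaining assertions follow by taking expectations in \eqref{ito} for $X(\cdot,x)$ and integrating with respect to $\eta$.
\end{proof}

\subsection{Transition semigroup in \texorpdfstring{$\LL^p(\HH;\eta)$}{Lp}}
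For $1\le p<\infty$, invariance and path continuity show that $\PP_t$ extends to a strongly continuous contraction semigroup on the real space $\LL^p(\HH;\eta)$. Its generator is denoted by $\cN_p$. We use the following spaces of test functions:
\begin{align*}
\mathscr E_\A(\HH)&:=\operatorname{span}\{\cos(h,\cdot),\sin(h,\cdot):h\in\D(\A)\},\\
\mathscr E_0(\HH)&:=\operatorname{span}\{\cos(h,\cdot),\sin(h,\cdot):h\in\textstyle\bigcup_n\HH_n\},\\
\mathscr F\mathrm C_b^\infty&:=\{u\circ\Pi_n:n\ge1,\ u\in\mathrm C_b^\infty(\HH_n)\}.
\end{align*}
The \emph{Kolmogorov operator} is
\begin{equation}\label{N0}
\cN_0\varphi(x)=\frac12\Tr[\Q\D^2\varphi(x)]-\langle\mu\A x+\alpha x+\B(x)+\beta\cC(x),\D\varphi(x)\rangle,\qquad x\in\VV,
\end{equation}
with domain $\mathscr E_\A(\HH)$. We use the same symbol for this expression on other cylindrical functions.

By \eqref{growth}, \eqref{exp2} and H\"older's inequality, $(1+\|x\|_0)\|F(x)\|_{-1}$ is $\eta$-integrable. The finite-dimensional It\^o formula and invariance therefore give
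\begin{equation}\label{infinv}
\int_\HH\langle F(x),\D\varphi(x)\rangle\dd\eta=\frac12\int_\HH\Tr[\Q\D^2\varphi]\dd\eta
\end{equation}
whenever $\varphi=u\circ\Pi_n$ and $u\in\mathrm C^2(\HH_n)$ has a bounded Hessian.

\section{Some Auxiliary Results}\label{s5}

\subsection{Moments of the invariant measure}
This subsection is devoted to the following bound.

\begin{proposition}\label{moments}
For every $m<\infty$, we have $\int_\HH\|x\|_1^m\dd\eta<\infty$.
\end{proposition}

We first reduce it to an estimate of the $\LL^4$-norm.

\begin{lemma}\label{level}
Let $m\ge2$. Suppose that $\|x\|_{\LL^4}^4\le\frac\mu m\Phi(x)+h(x)$ on $\VV$, where $0\le h\in\LL^m(\HH;\eta)$. Then $\Phi\in\LL^m(\HH;\eta)$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} \emph{Testing with a distance function.}
For $L>0$, the set $\Sigma=\{\Phi\le L\}$ is closed and convex in $\HH$, and bounded in $\VV$. Let $\pi$ be the metric projection of $\HH$ onto $\Sigma$. The function $\psi=\frac12\operatorname{dist}_\HH(\cdot,\Sigma)^2$ has the gradient $x-\pi(x)$, which is $1$-Lipschitz.

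Mollify $\psi|_{\HH_n}$ at scale $\varepsilon$. The gradients converge uniformly as $\varepsilon\to0$, and the Hessians lie between $0$ and the identity. At each point of the relatively open set $\HH_n\cap\{\Phi<L\}$, the Hessians vanish for small $\varepsilon$. So \eqref{infinv} gives
\begin{equation}\label{lev1}
\int_\HH\langle F(x),\Pi_nx-\Pi_n\pi(\Pi_nx)\rangle\dd\eta\le\frac12\Tr\Q\;\eta\{x:\Phi(\Pi_nx)\ge L\}.
\end{equation}
We now let $n\to\infty$. By \eqref{infinv} with $\varphi=\frac12\|\Pi_n\cdot\|_0^2$ and by \eqref{exp2},
\[
\int_\HH\langle F(x),\Pi_nx\rangle\dd\eta=\frac12\Tr(\Q\Pi_n)\longrightarrow\int_\HH\langle F(x),x\rangle\dd\eta .
\]
The vectors $\Pi_n\pi(\Pi_nx)$ converge to $\pi(x)$ in $\HH$, and they are bounded in $\VV$ uniformly in $n$ and $x$. Hence they converge weakly in $\VV$, and dominated convergence applies to the second term on the left of \eqref{lev1}. Finally, $\Phi(\Pi_nx)\to\Phi(x)$ for $x\in\VV$. We conclude that
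\begin{equation}\label{lev2}
\int_\HH\langle F(x),x-\pi(x)\rangle\dd\eta\le\frac12\Tr\Q\;\eta\{\Phi\ge L\}.
\end{equation}

\smallskip\noindent
\textbf{Step 2:} \emph{Integration over the levels.}
The integrand in \eqref{lev2} vanishes on $\Sigma$. For $x\in\VV\setminus\Sigma$ and $w=x-\pi(x)$, the strong convexity of $\Phi$ and \eqref{bb} give
\[
\langle F(x),w\rangle\ge\Phi(x)-\Phi(\pi(x))+\frac\mu2\|w\|_1^2-\|x\|_{\LL^4}^2\|w\|_1\ge\Phi(x)-L-\frac1{2\mu}\|x\|_{\LL^4}^4 .
\]
With $\tilde h=\frac12\Tr\Q+\frac1{2\mu}h$, it follows that
\[
\int_\HH(\Phi-L)^+\dd\eta\le\int_{\{\Phi\ge L\}}\Big(\frac\Phi{2m}+\tilde h\Big)\dd\eta .
\]
Multiply by $m(m-1)L^{m-2}$, integrate over $0<L<j$, and put $\Phi_j=\Phi\wedge j$. Since $m\Phi\Phi_j^{m-1}-(m-1)\Phi_j^m\ge\Phi\Phi_j^{m-1}$, we obtain
\[
\int_\HH\Phi\Phi_j^{m-1}\dd\eta\le\frac12\int_\HH\Phi\Phi_j^{m-1}\dd\eta+m\int_\HH\tilde h\Phi_j^{m-1}\dd\eta .
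\]
All terms are finite by \eqref{exp2}. H\"older's inequality now gives $\|\Phi_j\|_{\LL^m(\HH;\eta)}\le2m\|\tilde h\|_{\LL^m(\HH;\eta)}$, and we let $j\to\infty$.
\end{proof}

\begin{lemma}\label{small}
Let $d=2$, $r\le3$ and $m\ge2$. There is $s\in(0,\frac18]$ such that $\int_\HH\|x\|_s^{2m/s}\dd\eta<\infty$.
\end{lemma}

\begin{proof}
In Steps 1 and 2, the constants do not depend on $s\in(0,\frac18]$.

\smallskip\noindent
\textbf{Step 1:} \emph{For $v\in\HH_n$, we have}
\begin{equation}\label{comm}
-\langle G(v),\A^sv\rangle\le\mu\|v\|_{1+s}^2+Cs^2(1+\Phi(v))\|v\|_s^2 .
\end{equation}
Put $y=\A^{s/2}v$ and consider the entire functions
\[
\phi_1(z)=b(v,\A^{-z}y,\A^zy),\qquad\phi_2(z)=\int_\cO|v|^{r-1}\A^{-z}y\cdot\A^zy .
\]
They satisfy $\phi_1(0)=0$, $\phi_2(0)\ge0$, $\phi_1(\frac s2)=\langle\B(v),\A^sv\rangle$ and $\phi_2(\frac s2)=\langle\cC(v),\A^sv\rangle$.

By interpolation, $\|v\|_{s+3/4}^2\le\|v\|_{s+1/2}\|v\|_{1+s}$ and $\|v\|_{1/2}\|v\|_{s+1/2}\le\|v\|_s\|v\|_1$. So Lemma \ref{three} gives, for $|\operatorname{Re}z|\le\frac18$,
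\[
|\phi_1(z)|\le C\|v\|_{1/2}\|v\|_{s+3/4}^2\le C\|v\|_1\|v\|_s\|v\|_{1+s}.
\]
On the lines $\operatorname{Re}z=\pm\frac18$, we estimate $\phi_2$ by H\"older's inequality with the exponents $2,8,\frac83$, using $\VV_{3/4}\subset\LL^8$ and $\VV_{1/4}\subset\LL^{8/3}$. By the three lines theorem, on the same strip,
\[
|\phi_2(z)|\le C\big\||v|^{r-1}\big\|_{\mathrm L^2}\|y\|_{1/2}^2\le C\big\||v|^{r-1}\big\|_{\mathrm L^2}\|v\|_s\|v\|_{1+s}.
\]
Since $2(r-1)\le r+1$, we have $\beta\||v|^{r-1}\|_{\mathrm L^2}\le C(1+\Phi(v))^{1/2}$. The Schwarz lemma, applied to $\phi_i-\phi_i(0)$ in the disc $|z|\le\frac18$, yields
\[
-\phi_1(\tfrac s2)-\beta\phi_2(\tfrac s2)\le Cs(1+\Phi(v))^{1/2}\|v\|_s\|v\|_{1+s}.
\]
As $\alpha(v,\A^sv)\ge0$, Young's inequality proves \eqref{comm}.

\smallskip\noindent
\textbf{Step 2:} \emph{A pathwise estimate.}
Let $v=v_n$ be as in \eqref{veq}, and put $R=1+\|X_n\|_0+\|Z\|_1$. Then $\|v\|_0\le CR$. By \eqref{bb}, H\"older's inequality and $r\le3$, we have for $\zeta\in\VV$
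\begin{align*}
|\langle G(v+\Pi_nZ)-G(v),\zeta\rangle|&\le C\big(1+\|v\|_1+\|v\|_{\LL^4}^2+\|Z\|_1^2\big)\|Z\|_1\|\zeta\|_{\LL^4}\\
&\le CR^3(1+\|v\|_1)\|\zeta\|_{\LL^4}.
\end{align*}
Moreover, $\|\A^sv\|_{\LL^4}\le C\|v\|_{3/4}\le CR^{1/4}\|v\|_1^{3/4}$. Testing \eqref{veq} with $\A^sv$ and using \eqref{comm}, we get
\[
\frac{\mathrm d}{\mathrm dt}\|v\|_s^2\le Cs^2(1+\Phi(v))\|v\|_s^2+CR^4(1+\|v\|_1)^{7/4}.
\]
We have $\|v\|_1^2+\Phi(v)\le C(\Phi(X_n)+R^4)$ and $\|v\|_s^2\le CR\|v\|_1$. By Young's inequality, for $0\le t\le1$,
\[
\frac{\mathrm d}{\mathrm dt}\big(t\|v\|_s^2\big)\le C_0s^2\Phi(X_n)\,t\|v\|_s^2+C\big(\Phi(X_n)+R^{32}\big).
\]
With $I_n=\int_0^1\Phi(X_n)\dd t$, Gronwall's lemma gives
\begin{equation}\label{path}
\|v(1)\|_s^2\le Ce^{C_0s^2I_n}\Big(I_n+\int_0^1R^{32}\dd t\Big).
\end{equation}

\smallskip\noindent
\textbf{Step 3:} \emph{Choice of $s$.}
Fix $s\in(0,\frac18]$ with $C_0sm\le\sigma$. Raising \eqref{path} to the power $m/s$ turns the exponential into $e^{C_0smI_n}\le e^{\sigma I_n}$. By \eqref{exp1} and \eqref{exp2}, the latter is bounded in $\mathrm L^2(\eta\otimes\mathbb P)$, uniformly in $n$. By the same estimates and \eqref{Zmom}, every moment of the last factor in \eqref{path} is bounded uniformly in $n$. Since $X_n=v+\Pi_nZ$, we obtain
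\[
\sup_n\int_\HH\E\|X_n(1,x)\|_s^{2m/s}\,\eta(\mathrm dx)<\infty .
\]
Now $X_n(1,x)\rightharpoonup X(1,x)$ by Theorem \ref{wp}. Weak lower semicontinuity, Fatou's lemma and invariance finish the proof.
\end{proof}

We turn to case (H3). Let $S_tx$ be the solution of \eqref{spde} with $\Q=0$. By \eqref{mon}, each $S_t$ is a contraction on $\HH$, and $S_t0=0$. Thus the function
\[
\omega_T(x):=\sup_{0\le t\le T}\|S_tx-x\|_0
\]
is $2$-Lipschitz on $\HH$, and $\omega_T(x)\le2\|x\|_0$.

\begin{lemma}\label{smooth}
Assume {\rm(H3)}. For $x\in\HH$, we have $\|S_1x\|_1\le C\|x\|_0$. Furthermore, for $T>0$ and $t\ge0$,
\begin{equation}\label{sm}
\|S_{T+t}x-S_Tx\|_0\le C\frac tT\,\omega_T(x),\qquad\|S_{T+t}x-S_Tx\|_1\le C\frac{\sqrt t}T\,\omega_T(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ solve \eqref{gal} with $\Q=0$. Put $\xi=u'=-\Pi_nF(u)$, $w=u-u(T)$ and
\[
\omega=\sup_{t\le T}\|u(t)-u(0)\|_0,\qquad I=\int_0^Tt^2\|\xi\|_0^2\dd t .
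\]
Since $\xi'=-\Pi_nF'(u)\xi$, \eqref{mon} gives $\frac{\mathrm d}{\mathrm dt}\|\xi\|_0^2+2c\,\fa_u(\xi)\le0$. Hence $\|\xi\|_0$ is non-increasing, and multiplication by $t^3$ shows that $\int_0^Tt^3\fa_u(\xi)\dd t\le CI$. Again by \eqref{mon}, for $t\le T$,
\[
c\,\fa_{u(t)}(w(t))\le(\xi(T)-\xi(t),w(t))\le4\omega\|\xi(t)\|_0 .
\]
Therefore $\int_0^Tt\,\fa_u(w)\dd t\le C\omega\sqrt{TI}$. We integrate by parts, using $w'=\xi$ and $w(T)=0$, and then apply \eqref{sector}:
\begin{align*}
I&=-2\int_0^Tt(\xi,w)\dd t+\int_0^Tt^2\langle F'(u)\xi,w\rangle\dd t\\
&\le4\omega\sqrt{TI}+CI^{1/2}\big(\omega\sqrt{TI}\big)^{1/2}\le\frac I2+C\omega\sqrt{TI}.
\end{align*}
So $\frac13T^3\|\xi(T)\|_0^2\le I\le C\omega^2T$, and thus $\|\xi\|_0\le C\omega/T$ on $[T,\infty)$. This gives the first bound in \eqref{sm} for $u$, with $\omega$ in place of $\omega_T(x)$. The other two assertions for $u$ follow from $\mu\|u(1)\|_1^2\le-(\xi(1),u(1))$ and
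\[
c\|u(T+t)-u(T)\|_1^2\le(\xi(T)-\xi(T+t),u(T+t)-u(T)).
\]

It remains to let $n\to\infty$. Suppose first that $x\in\VV$. Testing the equation with $u-\Pi_nx$ and using \eqref{mon}, we find $\|u(t)-\Pi_nx\|_0^2\le Ct\|F(\Pi_nx)\|_{-1}^2$. The Galerkin flows are contractions, so the Galerkin solutions are equicontinuous in $\HH$. Their convergence in Theorem \ref{wp} is therefore uniform on bounded intervals, and $\omega\to\omega_T(x)$. The bounds pass to the limit by lower semicontinuity. They extend to $x\in\HH$ by density and contractivity.
\end{proof}

\begin{lemma}\label{crit}
Assume {\rm(H3)}. Then $\int_\HH\|x\|_{3/4}^m\dd\eta<\infty$ for every $m\ge2$.
\end{lemma}

\begin{proof}
By \eqref{ito} and \eqref{mon}, the process $Y(t)=X(t,x)-S_tx$ satisfies
\[
\|Y(t)\|_0^2\le t\Tr\Q+2\int_0^t(Y,\sqrt\Q\dd\W).
\]
After localization, the Burkholder--Davis--Gundy inequality gives $\E\|Y(T)\|_0^m\le C_mT^{m/2}$, uniformly in $x$. By \eqref{sm},
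\[
\omega_t(X(T,x))\le\omega_t(S_Tx)+2\|Y(T)\|_0\le C_1\frac tT\,\omega_T(x)+2\|Y(T)\|_0 .
\]
Let $\Lambda(t)=\|\omega_t\|_{\LL^m(\HH;\eta)}$, which is finite by \eqref{exp2}. Invariance yields
\[
\Lambda(t)\le C_1\frac tT\Lambda(T)+C_2\sqrt T\qquad\text{for all }t,T>0 .
\]
Choose $\theta\in(0,1)$ with $C_1\sqrt\theta\le\frac12$. The numbers $a_j=\theta^{-j/2}\Lambda(\theta^j)$ satisfy $a_{j+1}\le\frac12a_j+C_2\theta^{-1/2}$, so they are bounded. Interpolating between the two bounds in \eqref{sm}, with $T=\theta^{j+1}$, we get
\[
\|S_{\theta^j}x-S_{\theta^{j+1}}x\|_{3/4}\le C\theta^{-3j/8}\omega_{\theta^j}(x).
\]
The norm of the right-hand side in $\LL^m(\HH;\eta)$ is at most $C\theta^{j/8}$, which is summable. The claim follows from $\|S_1x\|_1\le C\|x\|_0$ and the identity $x=S_1x+\sum_{j\ge0}(S_{\theta^{j+1}}x-S_{\theta^j}x)$ in $\HH$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{moments}]
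We check the assumption of Lemma \ref{level} for each $m\ge2$. If $r>3$, then $\beta>0$ and $\|x\|_{\LL^4}^4\le C\Phi(x)^{4/(r+1)}$, so a constant $h$ suffices. In case (H3), we take $h=\|\cdot\|_{\LL^4}^4$ and use Lemma \ref{crit} with $\VV_{3/4}\subset\LL^4$. If $d=2$ and $r\le3$, let $s$ be given by Lemma \ref{small}. Interpolation and Young's inequality give
\[
\|x\|_{\LL^4}^4\le C\|x\|_s^{\frac2{1-s}}\|x\|_1^{\frac{2-4s}{1-s}}\le\frac\mu m\Phi(x)+C_{m,s}\|x\|_s^{2/s},
\]
and the last term belongs to $\LL^m(\HH;\eta)$.
\end{proof}

\subsection{An approximated problem}
Fix $q>1/(1-\gamma)$, so that its conjugate exponent satisfies $\gamma q'<1$, and set $M:=\ell q$. On $\HH_n$, define
\[
\chi_n(x)=\Big(1+\frac{\|x\|_\gamma^2}n\Big)^{-1/2}x,\qquad\kappa_n=\kappa\circ\chi_n,\qquad G_n(x)=\int_{\HH_n}\Pi_nG(\chi_n(x)-y)\varrho_n(y)\dd y,
\]
where $\varrho_n$ is a smooth probability density on $\HH_n$ supported in $\{\|y\|_\gamma\le1/n\}$. These three maps are smooth and bounded, and so are all their derivatives. The map $\chi_n$ is $1$-Lipschitz for $\|\cdot\|_\gamma$, and $1\le\kappa_n\le\kappa$. By \eqref{lip} and $G(0)=0$, for $x,h\in\HH_n$,
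\begin{equation}\label{Gn}
\|G_n(x)\|_{-\gamma}\le C\kappa_n(x)^\ell,\quad\|G_n'(x)h\|_{-\gamma}\le C\kappa_n(x)^\ell\|h\|_\gamma,\quad|(\D\kappa_n(x),h)|\le\|h\|_\gamma .
\end{equation}
For $x\in\VV$, we have $\chi_n(\Pi_nx)\to x$ in $\VV_\gamma$. Hence \eqref{lip} also gives
\begin{equation}\label{conv}
\|G_n(\Pi_nx)-G(x)\|_{-\gamma}\to0,\qquad\kappa_n(\Pi_nx)\to\kappa(x).
\end{equation}
Let $Y=Y_n(\cdot,x)$ be the solution of
\[
\mathrm dY+[\mu\A Y+G_n(Y)]\dd t=\Pi_n\sqrt\Q\dd\W,\qquad Y(0)=x\in\HH_n,
\]
and let $\mathcal L_nu=\frac12\Tr[\Pi_n\Q\Pi_n\D^2u]-(\mu\A x+G_n(x),\D u)$ be its Kolmogorov operator. We write
\[
\xi(t)=\D_xY_n(t,x)h,\qquad J(t)=\int_0^t\kappa_n(Y(\tau))^M\dd\tau\ge t,\qquad\varpi(t)=\max\{1,t^{-\gamma}\}.
\]

\begin{lemma}[Estimates for the derivative]\label{deriv}
There are constants $C,c_1$ such that, almost surely, for all $t>0$ and $x,h\in\HH_n$,
\[
\kappa(Y(t))\le\kappa(x)+\|Z(t)\|_\gamma+CJ(t)^{1/q},\qquad\|\xi(t)\|_\gamma\le C\varpi(t)e^{c_1J(t)}\|h\|_{-\gamma}.
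\]
\end{lemma}

\begin{proof}
The norm of $e^{-\mu t\A}:\VV_{-\gamma}\to\VV_\gamma$ is at most $k(t)=Ct^{-\gamma}e^{-\mu\lambda_1t/2}$, and $k\in\mathrm L^{q'}(0,\infty)$. The first bound follows from the variation of constants formula, \eqref{Gn} and H\"older's inequality.

For the second bound, we note that
\begin{equation}\label{kernel}
\int_0^tk(t-\tau)^{q'}\varpi(\tau)^{q'}\dd\tau\le C\varpi(t)^{q'}.
\end{equation}
Indeed, $\varpi(\tau)\le2\varpi(t)$ for $\tau\ge t/2$, while the integral over $(0,t/2)$ is at most $C(1+t)k(t/2)^{q'}$. Since $\xi'+\mu\A\xi+G_n'(Y)\xi=0$, we have
\[
\|\xi(t)\|_\gamma\le k(t)\|h\|_{-\gamma}+C\int_0^tk(t-\tau)\kappa_n(Y(\tau))^\ell\|\xi(\tau)\|_\gamma\dd\tau .
\]
By H\"older's inequality and \eqref{kernel}, the locally bounded function $z=\|\xi\|_\gamma/\varpi$ satisfies
\[
z(t)^q\le C\|h\|_{-\gamma}^q+C\int_0^t\kappa_n(Y(\tau))^Mz(\tau)^q\dd\tau .
\]
Gronwall's lemma gives the result.
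\end{proof}

We now fix the potentials
\[
K:=c_1+2,\qquad U_n:=K\kappa_n^M,\qquad U:=K\kappa^M .
\]

\begin{lemma}\label{resolvent}
Let $\lambda>0$ and $g\in\mathscr F\mathrm C_b^\infty$ with $|g|\le1$. There are functions $u_n\in\mathrm C_b^\infty(\HH_n)$ and a constant $C=C(\lambda,g)$ such that, on $\HH_n$,
\[
|u_n|\le1,\qquad\|\D u_n\|_\gamma\le C\kappa^M,\qquad\big|(\lambda+U_n-\mathcal L_n)u_n-(\lambda+U_n)g\big|\le\frac1n .
\]
\end{lemma}

\begin{proof}
Put $f_n=(\lambda+U_n)g$, $\Theta(t)=e^{-\lambda t-KJ(t)}$ and $v(t,x)=\E[\Theta(t)f_n(Y(t))]$. The functions $G_n$, $U_n$ and $f_n$ are of class $\mathrm C_b^\infty$, and the noise is additive. Hence $v$ is smooth in $x$, its $x$-derivatives are bounded on bounded time intervals, and $\partial_tv=(\mathcal L_n-\lambda-U_n)v$. This is the classical Feynman--Kac formula, which requires no ellipticity \cite[Chapter 2]{Kr}.

Choose $T_n>0$ with $e^{-\lambda T_n}\sup|f_n|\le1/n$, and set $u_n=\int_0^{T_n}v(t,\cdot)\dd t$. Then $(\lambda+U_n-\mathcal L_n)u_n=f_n-v(T_n,\cdot)$, which proves the third bound. Since $\Theta|f_n(Y)|\le-\Theta'$, we have
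\begin{equation}\label{tail}
\int_\tau^{T_n}\Theta(t)|f_n(Y(t))|\dd t\le\Theta(\tau)\qquad\text{for }0\le\tau\le T_n.
\end{equation}
The case $\tau=0$ proves the first bound.

Differentiation under the expectation gives
\[
(\D u_n(x),h)=\E\int_0^{T_n}\Theta(t)\Big[(\D f_n(Y(t)),\xi(t))-f_n(Y(t))\int_0^t(\D U_n(Y(\tau)),\xi(\tau))\dd\tau\Big]\dd t .
\]
By \eqref{Gn}, $|(\D f_n(y),h)|+|(\D U_n(y),h)|\le C\kappa(y)^M\|h\|_\gamma$. We treat the second term by Fubini's theorem and \eqref{tail}, and then apply Lemma \ref{deriv}:
\begin{align*}
|(\D u_n(x),h)|&\le C\,\E\int_0^\infty\Theta(t)\kappa(Y(t))^M\|\xi(t)\|_\gamma\dd t\\
&\le C\|h\|_{-\gamma}\int_0^\infty\varpi(t)\,\E\Big[e^{-2J(t)}\big(\kappa(x)^M+\|Z(t)\|_\gamma^M+J(t)^\ell\big)\Big]\dd t\\
&\le C\kappa(x)^M\|h\|_{-\gamma}\int_0^\infty\varpi(t)e^{-t}\dd t .
\end{align*}
The last step uses $J(t)\ge t$ and \eqref{Zmom}. The remaining integral is finite because $\gamma<1$. Taking the supremum over $h\in\HH_n$ with $\|h\|_{-\gamma}\le1$ proves the second bound.
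\end{proof}

\section{Essential \texorpdfstring{$m$}{m}-dissipativity of the Kolmogorov operator: Main result}\label{s6}

We begin with a uniqueness statement that does not involve an invariant measure.

\begin{proposition}\label{signed}
Let $\lambda>0$, and let $\nu$ be a finite signed Borel measure on $\HH$, concentrated on $\VV$, with $\int_\HH\|x\|_1^{M+\ell}\dd|\nu|<\infty$. If
\begin{equation}\label{adj}
\int_\HH(\lambda\varphi-\cN_0\varphi)\dd\nu=0\qquad\text{for all }\varphi\in\mathscr E_0(\HH),
\end{equation}
then $\nu=0$.
\end{proposition}

\begin{proof}
We first extend \eqref{adj} to $\mathscr F\mathrm C_b^\infty$. Given $u\in\mathrm C_b^\infty(\HH_n)$, cut it off smoothly at radius $j$, extend the result periodically, and approximate it within $1/j$ in $\mathrm C_b^2$ by a partial Fourier sum. These trigonometric polynomials are bounded in $\mathrm C_b^2(\HH_n)$. They converge pointwise to $u$, together with their first and second derivatives. Since $\|F(x)\|_{-1}\le C(1+\|x\|_1)^\ell$, dominated convergence gives \eqref{adj} for $u\circ\Pi_n$.

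Let $g\in\mathscr F\mathrm C_b^\infty$ with $|g|\le1$, and put $\varphi_n=u_n\circ\Pi_n$, where $u_n$ is given by Lemma \ref{resolvent}. Since $\A$ commutes with $\Pi_n$, we have for $x\in\VV$
\[
(\lambda-\cN_0)\varphi_n(x)=(\lambda-\mathcal L_n)u_n(\Pi_nx)+\langle G(x)-G_n(\Pi_nx),\D u_n(\Pi_nx)\rangle .
\]
The last term is bounded in absolute value by $C\kappa(x)^M\|G(x)-G_n(\Pi_nx)\|_{-\gamma}$. This tends to zero by \eqref{conv}, and it is dominated by $C\kappa(x)^{M+\ell}$. Hence its integral with respect to $|\nu|$ tends to zero. By \eqref{adj} and Lemma \ref{resolvent},
\[
\int_\HH\big[(\lambda+U_n)g\big](\Pi_nx)\dd\nu=\int_\HH(U_nu_n)(\Pi_nx)\dd\nu+o(1)\le\int_\HH U\dd|\nu|+o(1).
\]
Letting $n\to\infty$, we find $\int(\lambda+U)g\dd\nu\le\int U\dd|\nu|$.

The projections $\Pi_n$ generate the Borel $\sigma$-algebra of $\HH$. So the supremum of the left-hand side over all such $g$ is the total variation of the finite measure $(\lambda+U)\nu$. Therefore
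\[
\int_\HH(\lambda+U)\dd|\nu|\le\int_\HH U\dd|\nu|<\infty,
\]
which forces $|\nu|(\HH)=0$.
\end{proof}

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp}. Let $\eta$ be any invariant probability measure of \eqref{spde}, and let $1\le p<\infty$. Then $\cN_0$, with domain $\mathscr E_\A(\HH)$, is a dissipative operator in $\LL^p(\HH;\eta)$, and its closure is the generator $\cN_p$ of $\{\PP_t\}_{t\ge0}$. The smaller space $\mathscr E_0(\HH)$ is also a core for $\cN_p$. In particular, $\{\PP_t\}_{t\ge0}$ is the only strongly continuous semigroup on $\LL^p(\HH;\eta)$ whose generator extends $\cN_0$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{$\cN_p$ extends $\cN_0$.}
Let $\varphi\in\mathscr E_\A(\HH)$. Then $|\cN_0\varphi(x)|\le C_\varphi(1+\|x\|_1)^\ell$, so $\cN_0\varphi\in\LL^p(\HH;\eta)$ by Proposition \ref{moments}. It\^o's formula gives
\[
\PP_t\varphi-\varphi=\int_0^t\PP_\tau\cN_0\varphi\dd\tau\qquad\text{in }\LL^p(\HH;\eta).
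\]
By strong continuity, $\varphi\in\D(\cN_p)$ and $\cN_p\varphi=\cN_0\varphi$. Since $\cN_p$ is closed and dissipative, $\cN_0$ is closable and dissipative, and $\overline{\cN_0}\subset\cN_p$.

\smallskip\noindent
\textbf{Step 2:} \emph{The space $(\lambda-\cN_0)\mathscr E_0(\HH)$ is dense for every $\lambda>0$.}
Suppose that $\rho\in\LL^{p'}(\HH;\eta)$ annihilates this space. By H\"older's inequality and Proposition \ref{moments}, the measure $\nu=\rho\,\eta$ satisfies the assumptions of Proposition \ref{signed}. Hence $\rho=0$, and density follows from the Hahn--Banach theorem.

\smallskip\noindent
\textbf{Step 3:} \emph{Identification of the closure.}
Let $\varphi\in\D(\cN_p)$. By Step 2, there are $\varphi_j\in\mathscr E_0(\HH)$ with $(\lambda-\cN_0)\varphi_j\to(\lambda-\cN_p)\varphi$. Applying the bounded operator $(\lambda-\cN_p)^{-1}$, we obtain $\varphi_j\to\varphi$, and then $\cN_0\varphi_j\to\cN_p\varphi$. So $\mathscr E_0(\HH)$ is a core, and $\overline{\cN_0}=\cN_p$.

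Any generator that extends $\cN_0$ is closed, and therefore extends $\cN_p$. The two operators have a common point in their resolvent sets, so they coincide.
\end{proof}

\begin{remark}\label{torus}
Theorem \ref{main} also holds on the torus $\mathbb T^d$ if $\alpha>0$. There one absorbs the Darcy term into the linear operator, that is, one takes $\A=-\Delta+\alpha/\mu$ on periodic solenoidal fields and sets $\alpha=0$ in $G$ and $\Phi$. This operator is positive and has a compact inverse, $\|\nabla x\|_{\mathrm L^2}\le\|x\|_1$, and \eqref{sob} and \eqref{bb} remain true. The proofs use nothing else about the domain.
\end{remark}

\subsection{The carr\'e du champ identity}
Once the core property is known, the argument of \cite{BDD1,GM1} applies.

\begin{corollary}\label{carre}
Under Hypothesis \ref{hyp}, the map $\varphi\mapsto\sqrt\Q\D\varphi$ extends uniquely from $\mathscr E_\A(\HH)$ to a bounded operator from $\D(\cN_2)$, with the graph norm, into $\LL^2(\HH,\eta;\HH)$. For $\varphi\in\D(\cN_2)$,
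\begin{equation}\label{cdc}
\int_\HH\varphi\,\cN_2\varphi\dd\eta=-\frac12\int_\HH\|\sqrt\Q\D\varphi\|_0^2\dd\eta .
\end{equation}
For $\lambda>0$ and $f\in\LL^2(\HH;\eta)$,
\begin{equation}\label{res}
\|\sqrt\Q\D(\lambda-\cN_2)^{-1}f\|_{\LL^2(\HH,\eta;\HH)}\le(2\lambda)^{-1/2}\|f\|_{\LL^2(\HH;\eta)}.
\end{equation}
\end{corollary}

\begin{proof}
The space $\mathscr E_\A(\HH)$ is an algebra, and on it $\cN_0(\varphi^2)=2\varphi\cN_0\varphi+\|\sqrt\Q\D\varphi\|_0^2$. Integration with respect to $\eta$ gives \eqref{cdc} on $\mathscr E_\A(\HH)$. By Theorem \ref{main}, the operator and the identity extend to $\D(\cN_2)$. For $\varphi=(\lambda-\cN_2)^{-1}f$, we then have
\[
\lambda\int_\HH\varphi^2\dd\eta+\frac12\int_\HH\|\sqrt\Q\D\varphi\|_0^2\dd\eta=\int_\HH f\varphi\dd\eta\le\lambda\int_\HH\varphi^2\dd\eta+\frac1{4\lambda}\int_\HH f^2\dd\eta,
\]
which is \eqref{res}.
\end{proof}

\section{Applications in Control Theory: Infinite Horizon Problem}\label{s7}

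The discounted control problem of \cite[Section 7]{GM1}, in which the control acts through $\sqrt\Q$, leads to the stationary Hamilton--Jacobi--Bellman equation
\begin{equation}\label{hjb}
\lambda\varphi-\cN_2\varphi+\mathcal H(\sqrt\Q\D\varphi)=f .
\end{equation}
The fixed point argument given there now applies without \eqref{old}.

\begin{corollary}
Assume Hypothesis \ref{hyp}, and let $\eta$ be an invariant probability measure. Let $\mathcal H:\HH\to\R$ be Lipschitz with constant $L$, and let $\lambda>L^2/2$. For every $f\in\LL^2(\HH;\eta)$, equation \eqref{hjb} has a unique solution $\varphi\in\D(\cN_2)$.
\end{corollary}

\begin{proof}
In terms of $\psi=(\lambda-\cN_2)\varphi$, the equation reads $\psi=f-\mathcal H(\sqrt\Q\D(\lambda-\cN_2)^{-1}\psi)$. By \eqref{res}, the right-hand side is a Lipschitz map of $\psi\in\LL^2(\HH;\eta)$ with constant $L/\sqrt{2\lambda}<1$. It therefore has exactly one fixed point.
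\end{proof}

\end{document}
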